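# Peano curves and polyhedra as cluster sets of a multistep Mann-type extragradient method

Claude

*Autonomous unpublished manuscript*

## Abstract

Ceng et al. proved a strong convergence theorem for a multistep Mann-type extragradient algorithm, assuming that a system of two hierarchical variational inequalities has a solution. We ask what shape the set of cluster points can have when the system has none. We keep their conditions on the operators and parameters, and assume that the common constraint set is nonempty. The iterates are then relatively compact in norm, and their cluster points form a continuum. For a locally connected continuum $K$, let $Z(K)$ consist of the accumulation points of cut points and the points whose complement has infinitely many components. We prove that a one-dimensional locally connected continuum, or a compact connected polyhedron, is homeomorphic to a cluster set if and only if $Z(K)$ embeds in the real line. Thus the Sierpiński carpet and the Menger curve occur, whereas the letter Y occurs in no Hilbert space. All admissible curves arise from one affine problem in $\mathbb R^3$ by varying only the weight between the two inequalities.

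## 1 Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $P_C$ be the projection onto $C$. For $A:C\to H$, write $\mathrm{VI}(C,A)$ for the set of $x\in C$ such that
$$\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C.$$
Korpelevich's extragradient method [2] is a standard way of finding such points. The generalized mixed equilibrium problem of Peng and Yao [3] asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C.$$
Its solution set is $\mathrm{GMEP}(\Theta,\varphi,A)$. The solution set of the inclusion $0\in Bx+Rx$ is $\mathrm I(B,R)$.

A variational inequality is called hierarchical when its constraint set is itself a solution set. In 2013, Kong et al. [4] imposed two such inequalities at once. In 2014, Ceng et al. [1] studied the following system of hierarchical variational inequalities (SHVI): find $x^*\in\Omega$ such that
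$$\langle(\mu F-\gamma V)x^*,x-x^*\rangle\ge0,\qquad\langle(\mu F-\gamma S)x^*,x-x^*\rangle\ge0,\qquad\forall x\in\Omega.\tag{1.1}$$
The data are as follows.

(i) For $1\le k\le M$, the bifunction $\Theta_k$ and the proper lower semicontinuous convex function $\varphi_k$ satisfy the standard conditions (A1)–(A4) and (B1) or (B2) of [1]. These enter only through the resolvent properties stated in Section 2.1. For $1\le i\le N$, $R_i$ is maximal monotone with domain $C$.

(ii) $A_k$, $B_i$ and $A$ are inverse-strongly monotone with constants $\mu_k$, $\eta_i$ and $1/L$.

(iii) $T_n,S:C\to C$ are nonexpansive, $T:C\to C$ is a $\xi$-strict pseudocontraction, and $V:C\to H$ is a $\rho$-contraction.

(iv) $F:C\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $0<\mu<2\eta/\kappa^2$, and $0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.

(v) The following set is nonempty:
$$\Omega=\bigcap_n\mathrm{Fix}(T_n)\cap\bigcap_k\mathrm{GMEP}(\Theta_k,\varphi_k,A_k)\cap\bigcap_i\mathrm I(B_i,R_i)\cap\mathrm{VI}(C,A)\cap\mathrm{Fix}(T).$$

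With the resolvents and the mappings $W_n$ of Section 2.1, put
$$E_{k,n}=T^{(\Theta_k,\varphi_k)}_{r_{k,n}}(I-r_{k,n}A_k),\qquad E_{M+i,n}=(I+\lambda_{i,n}R_i)^{-1}(I-\lambda_{i,n}B_i).$$
Starting from $x_1\in C$, the algorithm of [1] is
$$\begin{cases}
v_n=E_{M+N,n}\cdots E_{1,n}x_n,\\
y_n=P_C(v_n-\nu_n(A+\alpha_nI)v_n),\qquad \tilde y_n=P_C(v_n-\nu_n(A+\alpha_nI)y_n),\\
z_n=\beta_nW_nx_n+\gamma_n\tilde y_n+\sigma_nT\tilde y_n,\\
x_{n+1}=P_C[\epsilon_n\gamma(\delta_nVx_n+(1-\delta_n)Sx_n)+(I-\epsilon_n\mu F)z_n].
\end{cases}\tag{1.2}$$
Its parameters satisfy the following conditions.

(vi) The sequences $r_{k,n}$, $\lambda_{i,n}$, $\nu_n$ stay in compact subsets of $(0,2\mu_k)$, $(0,2\eta_i)$, $(0,1/L)$, respectively. The sequences $\beta_n,\sigma_n,\delta_n$ stay in a compact subset of $(0,1)$. Moreover, $\gamma_n=1-\beta_n-\sigma_n>0$ and $(\gamma_n+\sigma_n)\xi\le\gamma_n$.

(vii) $\alpha_n\ge0$, $\sum\alpha_n<\infty$, $\epsilon_n\in(0,1)$, $\epsilon_n\to0$ and $\sum\epsilon_n=\infty$.

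By [1, Theorem 3.1], $\{x_n\}$ converges strongly if (1.1) has a solution, $\{Sx_n\}$ is bounded and $\|x_{n+1}-x_n\|\to0$. However, the first inequality in (1.1) already determines $x^*$, so the system is overdetermined. Also, the weight $\delta_n$ is allowed to oscillate. When the two inequalities disagree, the iterates may therefore wander. What can they accumulate on?

We call the set of norm cluster points of a sequence (1.2), under (i)–(vii), a *cluster set*. A *Peano continuum* is a locally connected, connected, compact metric space, and a *Peano curve* is a one-dimensional Peano continuum. A point $c$ is a *cut point* of $K$ if $K\setminus\{c\}$ is disconnected. Define
$$Z(K)=\{\text{accumulation points of cut points}\}\cup\{z:K\setminus\{z\}\text{ has infinitely many components}\}.$$

In this paper we prove that **a Peano curve or compact connected polyhedron $K$ is homeomorphic to a cluster set if and only if $Z(K)$ embeds in $\mathbb R$.** The condition is necessary for Peano continua of every dimension.

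The closest earlier results are of two kinds. Bauschke and Noll [5] showed that nonconvex alternating projections can have a nondegenerate continuum of cluster points. Benaïm, Hofbauer and Sorin [6] proved that limit sets of bounded perturbed solutions of finite-dimensional differential inclusions are internally chain transitive; a converse principle for maps goes back to Bowen [7]. We use ideas from this theory. To our knowledge, no topological classification has been given for (1.2) or for related viscosity methods.

## 2 Preliminaries

Conditions (i)–(vii) are assumed throughout. We write $\rightharpoonup$ for weak convergence and $N_\Omega$ for the normal cone of the closed convex set $\Omega$.

### 2.1 Nonexpansive type mappings

The resolvent $T_r^{(\Theta,\varphi)}x$ is the unique $z\in C$ with
$$\Theta(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C.$$
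Let $J_r$ denote $T_r^{(\Theta,\varphi)}$, $(I+rR)^{-1}$ or $P_C$. In each case $J_r:H\to C$ is firmly nonexpansive, and the fixed points of $J_r(I-rB)$ are the solutions of the corresponding problem [1, Section 2]. The definitions give
$$J_rx=J_s\big(\tfrac srx+(1-\tfrac sr)J_rx\big).$$

**Lemma 2.1** *Let $B$ be $\zeta$-inverse-strongly monotone, $0<s\le r<2\zeta$ and $E_r=J_r(I-rB)$. Then $E_r$ is nonexpansive, and for $x\in C$ and $p\in\mathrm{Fix}(E_r)$,*
$$\|E_rx-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\zeta}\Big)\|x-E_rx\|^2,\qquad\|x-E_sx\|\le2\|x-E_rx\|.$$

*Proof* Both factors of $E_r$ are nonexpansive. With $w=r(Bx-Bp)$, firm nonexpansiveness gives
$$\|x-p\|^2-\|E_rx-p\|^2\ge(2\zeta/r-1)\|w\|^2+\|x-E_rx-w\|^2.$$
Minimizing over $w$ yields the first inequality. The resolvent identity gives $\|E_rx-E_sx\|\le(1-s/r)\|x-E_rx\|$, which yields the second. □

Given $0<\lambda_k\le\bar\lambda<1$, set $U_{n,n+1}=I$, $U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I$ and $W_n=U_{n,1}$.

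**Lemma 2.2** (see [1, 2, 8, 9])

(a) *If $U:C\to C$ is nonexpansive or strictly pseudocontractive, $w_k\rightharpoonup w$ and $w_k-Uw_k\to0$, then $Uw=w$.*

(b) *$\widehat T_n=(\gamma_nI+\sigma_nT)/(\gamma_n+\sigma_n)$ is nonexpansive.*

(c) *$W_n$ is $\lambda_1$-averaged. It converges uniformly on bounded sets to a nonexpansive mapping with fixed point set $\bigcap_n\mathrm{Fix}(T_n)$.*

(d) *If $v\in C$, $y=P_C(v-\nu Av)$, $\tilde y=P_C(v-\nu Ay)$ and $p\in\mathrm{VI}(C,A)$, then*
$$\|\tilde y-p\|^2\le\|v-p\|^2-(1-\nu L)(\|v-y\|^2+\|y-\tilde y\|^2).$$

(e) *$I-\epsilon\mu F$ is $(1-\epsilon\tau)$-Lipschitzian for $0<\epsilon\le1$.*

### 2.2 Monotone operators

Put $a=\inf\delta_n$, $b=\sup\delta_n$ and
$$G_\delta=\mu F-\gamma(\delta V+(1-\delta)S),\qquad m=\tau-\gamma(1-a(1-\rho))>0.$$
For $\delta\in[a,b]$, the operator $G_\delta$ is Lipschitzian and $m$-strongly monotone. Let $p_\delta$ be the unique element of $\mathrm{VI}(\Omega,G_\delta)$, and put $\Gamma=\{p_\delta:a\le\delta\le b\}$.

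A *trajectory* is a locally absolutely continuous solution of
$$\dot u+G_{d(t)}u+N_\Omega(u)\ni0\tag{2.1}$$
for some measurable $d$ with values in $[a,b]$. By the theory of Lipschitz perturbations of subdifferentials [10, Chapter III], each initial point of $\Omega$ has a unique forward solution, and $\|\dot u\|\le\|G_{d(t)}u\|$ almost everywhere.

Two solutions with the same $d$ approach each other at the rate $e^{-mt}$. A solution starting at $p\in\Omega$ stays within $\max_\delta\|G_\delta p\|/m$ of $p$. Letting the initial time tend to $-\infty$, we see that each measurable $d:\mathbb R\to[a,b]$ has exactly one bounded trajectory $u_d:\mathbb R\to\Omega$. This trajectory is Lipschitzian.

**Lemma 2.3** *The set $\Gamma$ is an arc or a point. For each $z\in\Omega\setminus\Gamma$ there are a neighborhood $O$ of $z$, a continuous function $h$ and $c>0$ such that every trajectory satisfies $\frac d{dt}h(u(t))\le-c$ almost everywhere while it is in $O$.*

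*Proof* The estimate $m\|p_\delta-p_{\delta'}\|\le\|G_\delta p_\delta-G_{\delta'}p_\delta\|$ shows that $\delta\mapsto p_\delta$ is continuous. Its fibers are intervals, because $G_\delta$ is affine in $\delta$. Hence its image is an arc or a point.

Consider the convex planar set
$$\{(\langle G_az,z-v\rangle,\langle G_bz,z-v\rangle):v\in\Omega\}.$$
If it missed the open positive quadrant, separation would give $\delta\in[a,b]$ with $z=p_\delta$. So some $v\in\Omega$ satisfies $\langle G_\delta x,x-v\rangle\ge c>0$ for all $\delta\in[a,b]$ and all $x\in\Omega$ near $z$. Take $h(x)=\frac12\|x-v\|^2$. □

### 2.3 Peano continua

Let $K$ be a Peano continuum with more than one point. Connected open subsets of $K$ are arcwise connected, and each compact subset of such a set lies in a continuum inside it. Every component of $K\setminus\{c\}$ is open and has boundary $\{c\}$; see [11].

Call a subset of $K$ *free* if it contains at most one cut point and contains no component of $K\setminus\{c\}$ for any $c\in K$. Subsets of free sets are free, and $K$ is not free.

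**Lemma 2.4** (a) *A point lies outside $Z(K)$ if and only if it has a free neighborhood. In particular, $Z(K)$ is closed.*

(b) *Every neighborhood $O$ of a point $z\in Z(K)$ contains the closure of a nonempty open set $W$ of one of two types:*

1. *$\partial W$ is a single point;*
2. *$K\setminus W$ is the union of disjoint closed sets $K_1,K_2$, and each $K_i\cap\overline W$ is a single point.*

*Proof* (a) If $K\setminus\{z\}$ has infinitely many components, finitely many of them cover the complement of any open neighborhood of $z$. The others lie inside that neighborhood, so it is not free. An accumulation point of cut points clearly has no free neighborhood.

Any other point $z$ has a small closed neighborhood, different from $K$, that contains no cut point except possibly $z$ and no component of $K\setminus\{z\}$. This neighborhood is free.

(b) Take an open $O'\ni z$ with closure in $O$. If $O'$ contains a component of the complement of a point, that component is of the first type.

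Otherwise there are distinct cut points $c_k\to z$ and points $p_k,q_k\notin O'$ separated by $c_k$. We may assume $p_k\to p$ and $q_k\to q$. By local connectedness, $c_k$ separates $p$ from $q$ for large $k$. Passing to a subsequence and possibly exchanging $p$ and $q$, we may assume that the $c_k$ occur in increasing order on an arc from $p$ to $q$.

Let $X_k$ be the component of $K\setminus\{c_k\}$ containing $p$. Then $\overline{X_k}\subset X_{k+1}$. The sets $X_{k+1}\setminus\overline{X_k}$ are pairwise disjoint and of the second type, with boundaries $\{c_k,c_{k+1}\}$. They shrink to $z$. Indeed, if they accumulated at $w\ne z$, a small connected neighborhood of $w$ would meet two of them and miss their boundaries, so it would lie in both. □

We use the one-dimensional form of Bing's brick partition theorem.

**Lemma 2.5** ([12]; [13, Section 2]) *Every Peano curve has finite closed covers $\mathcal B_1,\mathcal B_2,\dots$ with mesh tending to zero such that:*

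- *the members of $\mathcal B_l$ are the closures of pairwise disjoint nonempty connected open sets;*
- *no point lies in three members of $\mathcal B_l$;*
- *$\mathcal B_{l+1}$ refines $\mathcal B_l$.*

The members of $\mathcal B_l$ are the *bricks of level $l$*. Each is the union of the bricks of level $l+1$ that it contains.

### 2.4 Technical lemmas

Consider a finite multigraph in which some edges are directed. It is *strong* if each vertex can be reached from every other, with undirected edges usable both ways. A *bridge* is an edge whose deletion disconnects the underlying undirected graph.

**Lemma 2.6** (Boesch and Tindell [14]) *In a strong multigraph, any undirected edge that is not a bridge can be directed so that the graph remains strong.*

*Proof* Delete the edge $xy$. If one endpoint still reaches the other, direct the edge in the opposite sense. Otherwise every vertex lies in the strong component of $x$ or in that of $y$, and no edge joins these components. Then $xy$ is a bridge. □

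Our examples use the following special case of (1.2). Take $C=H$, $T_n=T=F=I$ and $\mu=\gamma=1$, and let $\Theta_k,\varphi_k,A_k,B_i,R_i,A,\alpha_n$ vanish. Put $Vx=\Lambda x+e$ and $Sx=\Lambda x-e$, where $\Lambda$ is linear, $\|\Lambda\|<1$ and $e\ne0$. Then (1.1) has no solution, and (1.2) becomes
$$x_{n+1}=(1-\epsilon_n)x_n+\epsilon_n(\Lambda x_n+(2\delta_n-1)e).\tag{2.2}$$
For weights in $[\frac14,\frac34]$, the associated equation is
$$\dot u=-u+\Lambda u+w(t)e,\qquad|w(t)|\le\tfrac12.\tag{2.3}$$

An *$\varepsilon$-loop* for a compact set $X\subset H$ is a periodic curve with finitely many jumps per period such that:

- it solves (2.3) between jumps;
- its jumps in any unit time interval have total size at most $\varepsilon$;
- its range is within Hausdorff distance $\varepsilon$ of $X$.

**Lemma 2.7** *Suppose that $X$ has an $\varepsilon$-loop for every $\varepsilon>0$. For each $\{\epsilon_n\}$ satisfying (vii), there are $\delta_n\in[\frac14,\frac34]$ such that (2.2) has cluster set $X$ for every $x_1$.*

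*Proof* For $k=1,2,\dots$, follow a $1/k$-loop for at least one period and at least two time units. Then jump by at most $3/k$ to the next loop. The resulting curve has limit set $X$, and its total jump per unit time tends to zero.

Let $u$ solve (2.3) with the same input $w$ and no jumps. With $c=1-\|\Lambda\|$, the effect of each jump decays at the rate $e^{-ct}$. So $u$ also has limit set $X$.

Put $t_n=\sum_{j<n}\epsilon_j$, and let $2\delta_n-1$ be the mean of $w$ on $[t_n,t_{n+1}]$. Since $u$ is Lipschitzian,
$$\|x_{n+1}-u(t_{n+1})\|\le(1-c\epsilon_n)\|x_n-u(t_n)\|+O(\epsilon_n^2).$$
Hence $x_n-u(t_n)\to0$. As $t_{n+1}-t_n\to0$, the assertion follows. □

## 3 Main results

We begin with the restrictions that hold for all data.

**Theorem 3.1** *Under (i)–(vii), the sequence (1.2) is relatively compact in norm, and its cluster set $K$ is a continuum in $\Omega$. Every point of $K$ lies on a trajectory $u:\mathbb R\to K$. If $K$ is locally connected, then $Z(K)\subset\Gamma$, and hence $Z(K)$ embeds in $\mathbb R$.*

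*Proof* **Step 1. The inner steps.** Let $Q_n$ be the mapping $x_n\mapsto z_n$ in (1.2), with $\alpha_n$ replaced by zero. For an input $x$, denote its intermediate points by $x=w^0,w^1,\dots,w^{M+N}=v$, $y$ and $\tilde y$. Define $\varrho_n(x)\ge0$ by
$$\varrho_n(x)^2=\sum_j\|w^j-w^{j-1}\|^2+\|v-y\|^2+\|y-\tilde y\|^2+\|x-W_nx\|^2+\|W_nx-\widehat T_n\tilde y\|^2.$$
For $p\in\Omega$ we have
$$\|Q_nx-p\|^2=\beta_n\|W_nx-p\|^2+(1-\beta_n)\|\widehat T_n\tilde y-p\|^2-\beta_n(1-\beta_n)\|W_nx-\widehat T_n\tilde y\|^2.$$
Lemmas 2.1 and 2.2 therefore give a constant $c>0$ such that
$$\|Q_nx-p\|^2\le\|x-p\|^2-2c\varrho_n(x)^2,\qquad\|Q_nx-x\|\le2\varrho_n(x).\tag{3.1}$$
Moreover,
$$n_k\to\infty,\quad w_k\rightharpoonup w,\quad\varrho_{n_k}(w_k)\to0\quad\Longrightarrow\quad w\in\Omega.\tag{3.2}$$
Indeed, all intermediate points then converge weakly to $w$. Lemma 2.1 lets us replace each variable step size by its positive lower bound, and Lemma 2.2(c) lets us replace $W_n$ by its limit. Also $\sigma_n\|\tilde y-T\tilde y\|\le\|\tilde y-\widehat T_n\tilde y\|\to0$. Now apply Lemma 2.2(a) to each constraint.

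**Step 2. The basic inequality.** Nonexpansiveness of $P_C$ and $\widehat T_n$ gives $\|z_n-Q_nx_n\|=O(\alpha_n(1+\|x_n\|))$. For fixed $p\in\Omega$, Lemma 2.2(e) then yields
$$\|x_{n+1}-p\|\le(1-m\epsilon_n+O(\alpha_n))\|x_n-p\|+O(\epsilon_n+\alpha_n).$$
Since $\sum\alpha_n<\infty$, the sequence is bounded.

Write $\varrho_n=\varrho_n(x_n)$. The argument of the last projection in (1.2) equals
$$Q_nx_n-\epsilon_nG_{\delta_n}x_n+O(\alpha_n+\epsilon_n\varrho_n).$$
Expand the square, use (3.1), and absorb $\epsilon_n\varrho_n$ by Young's inequality. Uniformly for $p$ in bounded subsets of $\Omega$, we get
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-c\varrho_n^2-2\epsilon_n\langle G_{\delta_n}x_n,x_n-p\rangle+O(\epsilon_n^2+\alpha_n).\tag{3.3}$$

**Step 3. Limits of the iterates are trajectories.** Put $t_n=\sum_{j<n}\epsilon_j$. On $[t_n,t_{n+1})$ define $x(t)=x_n$, $\delta(t)=\delta_n$ and $\varrho(t)=\varrho_n$. Extend these functions by their initial values to $t<0$. We claim that
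$$s_k\to\infty,\quad d_k:=\delta(s_k+\cdot)\to d\ \text{ weakly* in }L^\infty(\mathbb R)\quad\Longrightarrow\quad x(s_k)\to u_d(0).\tag{3.4}$$
It suffices to prove convergence along a subsequence. Write $x^k=x(s_k+\cdot)$.

By (3.3), the sums of $\varrho_n^2$ over time windows of a fixed length $\ell$ are bounded. Hence $\int_{-\ell}^0\varrho(s_k+t)^2dt\to0$. Along a subsequence, $\varrho(s_k+t)\to0$ for almost every $t<0$. For such $t$, (3.2) puts all weak cluster points of $x^k(t)$ in the separable set $\Omega_0=\Omega\cap\overline{\mathrm{span}}\{x_n\}$.

For $p\in\Omega_0$, (3.3) also bounds the upward variation, and hence the total variation, of $\|x^k(\cdot)-p\|^2$ on $[-\ell,0]$. By Helly's theorem, a diagonal argument and density, we may assume that $\|x^k(t)-p\|$ converges for all $t\le0$ and all $p\in\Omega_0$. Opial's argument [15] now applies. If $p,p'$ are two weak cluster points, then $\langle x^k(t),p-p'\rangle$ converges, which forces $p=p'$. Thus
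$$x^k(t)\rightharpoonup\bar x(t)\in\Omega\quad\text{for almost every }t<0.$$

Put $u=u_d$ and $g_k=\langle-\dot u-G_{d_k}u,\,x^k-u\rangle$. For fixed $k$, let $D_n=\|x_n-u(t_n-s_k)\|^2$. Apply (3.3) with $p=u(t_{n+1}-s_k)$. Strong monotonicity and the Lipschitz continuity of $u$ give
$$D_{n+1}\le(1-2m\epsilon_n)D_n+2\int_{t_n-s_k}^{t_{n+1}-s_k}g_k\,dt+O(\epsilon_n^2+\alpha_n).$$
Multiplying by $e^{2m(t_{n+1}-s_k)}$ and summing over the window, we obtain
$$\limsup_k\|x(s_k)-u(0)\|^2\le O(e^{-2m\ell})+2\limsup_k\int_{-\ell}^0e^{2mt}g_k\,dt.\tag{3.5}$$
With $\zeta=-\dot u-G_du\in N_\Omega(u)$, we have
$$g_k=\langle\zeta,x^k-u\rangle+\gamma(d_k-d)\langle Vu-Su,x^k-u\rangle.$$
Both inner products converge in $L^1(-\ell,0)$ by dominated convergence. The first has a nonpositive limit, and the second is multiplied by a weak* null sequence. So the last term of (3.5) is nonpositive. Letting $\ell\to\infty$ proves (3.4).

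Now apply (3.4) to $s_k+r_k$, where $r_k$ is any convergent real sequence. This shows that $x^k\to u_d$ uniformly on compact intervals. By weak* compactness, we conclude:

(∗) Every sequence $s_k\to\infty$ has a subsequence along which $x(s_k+\cdot)$ converges locally uniformly to a trajectory in $K$.

In particular, $\{x_n\}$ is relatively compact and $\|x_{n+1}-x_n\|\to0$. Therefore $K$ is a continuum, and it is covered by trajectories.

**Step 4. $Z(K)\subset\Gamma$.** Suppose that $K$ is locally connected and $z\in Z(K)\setminus\Gamma$. Take $O$ and $h$ from Lemma 2.3, and then $W$ from Lemma 2.4(b).

A trajectory in $K$ through a point of $W$ must leave $W$ in both time directions, since $h$ is bounded on $\overline W$. The value of $h$ at its entry point exceeds that at its exit point. So $W$ is of the second type, with $K_i\cap\overline W=\{c_i\}$ and, after relabeling, $h(c_1)>h(c_2)$.

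Define $g=h$ on $\overline W$ and $g=h(c_i)$ on $K_i$, and extend $g$ continuously to $H$. Choose $h(c_2)<r'<r<h(c_1)$. Both $c_i$ are cluster points, so there are times $s_k'<s_k$ tending to infinity with
$$g(x(s_k'))<r',\qquad g(x(t))<r\ \text{ on }[s_k',s_k),\qquad g(x(s_k))\ge r.$$
Pass to a subsequence with limit $u$ as in (∗). Then $\liminf(s_k-s_k')>0$, since otherwise $r\le g(u(0))\le r'$. Hence $g(u(t))\le r=g(u(0))$ for small $t<0$. But $g(u(0))=r$ implies $u(0)\in W$, where $g\circ u$ is strictly decreasing. This is a contradiction. □

For curves, this is the only obstruction.

**Theorem 3.2** *Fix $d\ge3$, a real $d\times d$ matrix $\Lambda$ with $\|\Lambda\|<1$, and a vector $e$ such that $e,\Lambda e,\dots,\Lambda^{d-1}e$ span $\mathbb R^d$. For a Peano curve $K$, the following are equivalent.*

(a) *$K$ is homeomorphic to a cluster set of (1.2), for some Hilbert space and some data satisfying (i)–(vii).*

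(b) *$Z(K)$ embeds in $\mathbb R$.*

(c) *There is a homeomorphic copy $X\subset\mathbb R^d$ of $K$ with the following property. For each $\{\epsilon_n\}$ satisfying (vii), there are $\delta_n\in[\frac14,\frac34]$ such that (2.2) has cluster set $X$ for every $x_1$.*

The proof requires a direction of travel on $K\setminus Z(K)$ that is consistent at all scales. We construct it first.

Fix bricks as in Lemma 2.5. A *cell* is a connected union of bricks of one level. A *partition* groups all bricks of one level into cells. No point belongs to three bricks of one level, and this has two consequences.

- Removing from a cell its intersections with the other cells leaves a connected open set. Indeed, each of its bricks stays connected, and their mutual intersections are retained.
- The intersection of two cells is totally disconnected. Indeed, at each finer level it is a finite disjoint union of intersections of two bricks.

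Divide each nonempty intersection of two cells into finitely many disjoint nonempty closed sets, called *gates*. Cells and gates are the vertices and edges of a multigraph. A *strong partition* is one in which all gates are directed and this multigraph is strong. Each gate is then an *exit* of one cell and an *entry* of another. When a cell is subdivided, its old gates are divided accordingly and keep their directions.

**Proposition 3.1** *Let $K$ be a Peano curve and $Z=Z(K)$. There is a continuous map $\pi:K\setminus Z\to\mathbb R/\mathbb Z$ with the following properties.*

1. *No fiber of $\pi$ contains a nondegenerate continuum.*
2. *For every open $O\supset Z$ and every $\varepsilon>0$, there is a strong partition in which each cell $P\not\subset O$ misses $Z$, has diameter less than $\varepsilon$, and carries a continuous real lift of $\pi$ that is smaller at every entry point than at every exit point.*

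*Proof* We describe three operations on strong partitions and then iterate them.

**Step 1. Splitting.** To split a cell is to divide it into two cells whose intersection is a single gate. We claim that finitely many splittings, each preserving strongness, divide a free cell $P$ into cells of diameter less than $\varepsilon$.

Let $\mathcal G_l$ be the intersection graph of the bricks of a large level $l$. Suppose that a current cell $X\subset P$ contains two distinct bricks adjacent to the same component of $\mathcal G_l-X$. Separate these two bricks by deleting an edge from a spanning tree of the bricks of $X$. The resulting new gate is not a bridge, so Lemma 2.6 directs it. Repeat as long as possible. For each final cell $X\subset P$, every component of $\mathcal G_l-X$ is then adjacent to exactly one brick of $X$.

Suppose that for infinitely many $l$ some final cell $X_l$ has diameter at least $\varepsilon$. A subsequence converges in the Hausdorff metric to a nondegenerate continuum $X_\infty\subset P$. Choose distinct $p_1,p_2\in X_\infty$ and $w\notin P$. If $P$ contains a cut point, choose all three in the same component of its complement; this is possible because $P$ is free. Then no point of $P\setminus\{p_i\}$ separates $p_i$ from $w$.

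Consider the component of $\mathcal G_l-X_l$ that contains the bricks at $w$, and let $B_l$ be the brick of $X_l$ adjacent to it. Along a subsequence, $B_l$ shrinks to a point $c\in P$, and we may assume $c\ne p_1$. Some continuum in $K\setminus\{c\}$ contains $w$ and a neighborhood of $p_1$. For large $l$, the bricks meeting this continuum connect $w$ to $X_l$ without using $B_l$. This contradiction proves the claim.

**Step 2. Collaring.** Let $P\ne K$ be a cell. Choose disjoint open neighborhoods of its gates. The part of $P$ outside them lies in a continuum $Y\subset P$ that misses the gates. At a fine level, the bricks meeting $Y$ form a cell in $P$ that also misses the gates. Call it the *core*.

The remaining bricks of $P$ form pairwise disjoint cells. Each is adjacent to the core and lies in one of the chosen neighborhoods. Add to the core those that meet no old gate, and call the others *collars*. Each collar meets exactly one old gate.

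Make the intersection of each collar with the core a single gate. Direct it toward the core if the collar's old gate is an entry of $P$, and away from the core otherwise. Every entry leads to the core, the core leads to every exit, and each collar lies on one of these routes. So the partition remains strong.

**Step 3. Shrinking toward $Z$.** Let $P$ be a cell and $O\supset Z$ an open set. We subdivide $P$ into *active* cells, which are free and miss $Z$, and *inactive* cells, which lie in $O$.

Choose an open $O'\supset Z$ with closure in $O$, and mark the bricks that meet $O'$. By Lemma 2.4(a) and compactness, the following hold at a sufficiently fine level:

- every marked brick and its neighbors lie in $O$;
- the union of an unmarked brick and any neighbor is free and misses $Z$.

Divide $P$ into its unmarked bricks and the components of the union of its marked bricks. Make each new intersection one undirected gate if it is a single point, and two undirected gates otherwise. The resulting multigraph is strong.

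A new gate that is a bridge is a single point, and it is a cut point of $K$. Thus each unmarked brick meets at most one such bridge. Every new gate involves an unmarked brick. After merging cells across these bridges, each cell in $P$ is therefore either one or two unmarked bricks, or a marked component together with some neighboring bricks. Declare the former active and the latter inactive. No remaining new gate is a bridge, so Lemma 2.6 directs them all.

**Step 4. Iteration.** Start with the single inactive cell $K$. At stage $n$:

1. apply Step 3 to each inactive cell, with $O=\{x:\mathrm{dist}(x,Z)<1/n\}$, which is empty if $Z$ is empty;
2. split all active cells to diameter less than $1/n$;
3. collar all active cells, and then collar all resulting active cells again.

Subcells of active cells are active. Call an active cell *primary* when it is created by Step 3. The primary cells form a locally finite cover of $K\setminus Z$.

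Within each primary cell we label gates by real numbers, so that in every subcell all entry labels are below all exit labels. Initially, entries have label $0$ and exits have label $1$. Parts of a gate inherit its label.

When a cell is subdivided, choose the new labels strictly between its greatest entry label and its least exit label, and different from all earlier labels. A splitting needs one new label. A collaring uses two, $t^-<t^+$, for the entries and the exits of the core respectively.

Let $I(P)$ be the smallest interval containing the labels of $P$. These intervals decrease under subdivision. After one collaring, each active cell has exactly two labels. In the second collaring, choose $t^\pm$ near the trisection points. Then the lengths of the intervals are at least halved at each stage.

For $x$ in a primary cell, let $\theta(x)$ be the common point of the intervals $I(P)$ along a nested sequence of subcells containing $x$. If $x$ lies on a gate, this is the label of that gate. Otherwise the nested sequence is unique. Since $\theta(P)\subset I(P)$, the function $\theta$ is continuous. Primary cells overlap only where $\theta\in\{0,1\}$, so $\pi=\theta\bmod1$ is well defined and continuous. The partitions of large stages give property 2.

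Finally, fix $t\in\mathbb R/\mathbb Z$. Within each primary cell, every label is introduced only once. Hence the gates with label congruent to $t$ have a union that is closed in $K\setminus Z$ and totally disconnected. A nondegenerate continuum in $\pi^{-1}(t)$ would contain a nondegenerate subcontinuum missing this union, and therefore missing every gate. That subcontinuum would lie in a single active cell at every large stage, which is impossible. This proves property 1. □

*Proof of Theorem 3.2* The implication (c)⇒(a) is immediate, and (a)⇒(b) follows from Theorem 3.1. Assume (b). Take $\pi$ from Proposition 3.1 and put $U=K\setminus Z$.

**Step 1. Differentiation on $U$.** Call $f:U\to\mathbb R$ *smooth* if locally $f=g\circ\pi$ with $g\in C^\infty$. The derivative $f'=g'\circ\pi$ is well defined, because $\pi$ is nonconstant on every connected neighborhood.

There are smooth bump functions with arbitrarily small support. Indeed, the fiber through $x\in U$ is locally compact and contains no nondegenerate continuum, so it is zero-dimensional. Hence $x$ has arbitrarily small open neighborhoods $O$, with compact closure in $U$, whose boundaries miss this fiber. Choose $g\ge0$ equal to $1$ near $\pi(x)$ and to $0$ near $\pi(\partial O)$. Then extend $g\circ\pi$ from $O$ by zero.

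Consequently there is a locally finite smooth partition of unity $\{\chi_j\}$ on $U$ with compact supports, whose diameters tend to zero if there are infinitely many. Choose $p_j\in\mathrm{supp}\,\chi_j$. By (b) and Tietze's theorem, there is a continuous $\iota:K\to\mathbb R$ that is injective on $Z$. The function
$$f_0=\iota\ \text{ on }Z,\qquad f_0=\sum_j\iota(p_j)\chi_j\ \text{ on }U$$
is continuous on $K$ and smooth on $U$.

For numbers $c_j\in(0,1]$, put $v=\sum c_j\chi_j>0$ and $Df=vf'$. With $D_jf=\chi_jf'$, we have
$$D^kf_0=\sum c_{j_1}\cdots c_{j_k}D_{j_1}\cdots D_{j_k}f_0.$$
Choose $c_j$ so small that, for $1\le k\le d$, the terms with largest index $j$ have total supremum norm at most $2^{-j}$. Each term has compact support in $U$. So $Df_0,\dots,D^df_0$ extend continuously by zero on $Z$.

Let $\mathcal E$ consist of the functions $f_0+g$, where $g$ is smooth with compact support in $U$. Give it the metric $\max_{0\le k\le d}\|D^k(f-\tilde f)\|_\infty$. Define
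$$p(\lambda)=\det((\lambda+1)I-\Lambda),\qquad q(\lambda)=\mathrm{adj}((\lambda+1)I-\Lambda)e,\qquad\Psi f=q(D)f.$$
The coefficients of $q$ arise from $e,\Lambda e,\dots,\Lambda^{d-1}e$ by an invertible triangular transformation, so they form a basis. Each $f\in\mathcal E$ gives a continuous map $\Psi f:K\to\mathbb R^d$ with
$$D\Psi f=-\Psi f+\Lambda\Psi f+(p(D)f)e\ \text{ on }U,\qquad\Psi f=f\,q(0)\ \text{ on }Z.\tag{3.6}$$

**Step 2. An embedding.** Let $x\in U$ and $x'\in K\setminus\{x\}$. Choose compact neighborhoods $B\ni x$, $B'\ni x'$ and a bump function $\chi$ that equals $1$ near $B$ and whose support misses $B'$. Take the support so small that $\pi$ has a real lift $\theta$ near it.

We claim that the open condition
$$\Psi f(B)\cap\Psi f(B')=\emptyset\tag{3.7}$$
is dense in $\mathcal E$. For $s\in\mathbb R^d$, add $\chi\sum_{j<d}s_j\theta^j$ to $f$. This leaves $\Psi f$ unchanged on $B'$. On $B$ it adds $\mathcal Ms$, where the matrix function $\mathcal M$ is invertible because
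$$\det(D^i\theta^j)_{0\le i,j<d}=v^{d(d-1)/2}\prod_{j<d}j!\ne0.$$
Locally on $B$, both $\Psi f$ and $\mathcal M$ are smooth functions of one real variable. Also, $\Psi f(B')$ lies in countably many smooth curves, one of which is the line $\mathbb Rq(0)$. If the perturbed function violates (3.7), then
$$s=\mathcal M(y)^{-1}(\Psi f(y')-\Psi f(y))\quad\text{for some }y\in B,\ y'\in B'.$$
Such $s$ lie in countably many smooth images of open subsets of $\mathbb R^2$. Since $d\ge3$, they form a null set. This proves the claim.

Countably many products $B\times B'$ cover all pairs of distinct points in $U\times K$. Impose (3.7) for them successively, by summable perturbations so small that at least half of each separation already obtained survives in the limit. This gives a Cauchy sequence $f_k\in\mathcal E$ for which $\phi=\lim\Psi f_k$ separates all these pairs. It also separates the points of $Z$, where it equals $\iota\,q(0)$. Thus $\phi$ is an embedding.

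Multiplying all $f_k$ by one small positive constant, we may assume that
$$|p(D)f_k|\le\tfrac12,\qquad|p(0)f_k|\le\tfrac12.\tag{3.8}$$
Put $X=\phi(K)$.

**Step 3. Loops.** The sets $\Psi f_k(K)$ converge to $X$ in the Hausdorff metric. By Lemma 2.7, it suffices to construct a $2\varepsilon$-loop for $\Psi f(K)$, for each $f=f_k$ and each $\varepsilon>0$.

Apply Proposition 3.1 with
$$O=\{x:\|\Psi f(x)-f(x)q(0)\|<\varepsilon\}.$$
Since $K\setminus O$ is compact in $U$, we may take the cells $P\not\subset O$ so small that $f$ and $v$ are smooth functions of $\pi$ near $P$, and $\mathrm{diam}\,\Psi f(P)<\varepsilon$. Choose a directed closed walk through all cells, and a point on each gate of the walk. For each visit to a cell $P$, we join the images of the chosen entry and exit points as follows.

Suppose $P\not\subset O$, and let $\theta$ be the lift given by Proposition 3.1. On $P$ write $\Psi f=\psi\circ\theta$ and $v=\hat v\circ\theta$. The set $\theta(P)$ is an interval, and the entry value is less than the exit value. Solve $\dot\vartheta=\hat v(\vartheta)$ from the former to the latter. By (3.6) and (3.8), $\psi(\vartheta(t))$ solves (2.3). It stays in $\Psi f(P)$ and joins the required points.

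Suppose $P\subset O$. For $c$ in the interval $f(P)$, the point $cq(0)$ is a stationary solution of (2.3) with input $cp(0)$. Jump from the image of the entry point to the segment $f(P)q(0)$. Visit an $\varepsilon$-dense subset of this segment, and then jump to the image of the exit point. Use jumps of size at most $\varepsilon$, and wait two time units at each stationary point. If the partition has only one cell, use just a closed tour of the segment.

The resulting periodic curve has at most two jumps in any unit interval, and its range is within Hausdorff distance $2\varepsilon$ of $\Psi f(K)$. It is the required loop. □

In higher dimensions we use flows. A flow on a compact metric space is *chain transitive* if any point can be joined to any other by arbitrarily long orbit segments with arbitrarily small jumps. We use the following standard facts [16]:

- the chain recurrent set is closed;
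- each connected subset of it lies in one chain class;
- an orbit whose two limit sets lie in one chain class belongs to that class.

**Theorem 3.3** *Let $H=\ell_2$, let $\Lambda$ be one half of the right shift, and let $e$ be the first unit vector. Suppose that a continuum $K$ satisfies one of the following conditions.*

(a) *$K$ carries a chain transitive continuous flow whose set of rest points embeds in $\mathbb R$.*

(b) *$K$ is a polyhedron and $Z(K)$ embeds in $\mathbb R$.*

*Then, for each $\{\epsilon_n\}$ satisfying (vii), $K$ is homeomorphic to a cluster set of (2.2) with $\delta_n\in[\frac14,\frac34]$.*

*Proof* (a) Denote the flow by $\Phi_t$. The Bebutov–Kakutani theorem [17] states that, under the assumption on rest points, there is a continuous $h_0:K\to\mathbb R$ such that the function $t\mapsto h_0(\Phi_tx)$ determines $x$. Put
$$h(x)=c\int_{\mathbb R}e^{-s^2}h_0(\Phi_sx)\,ds,$$
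with $c>0$ so small that $|h|\le\frac12$. Gaussian convolution is injective on bounded continuous functions and produces real analytic functions. So the values $h(\Phi_{-t}x)$, $t\ge0$, determine $x$.

Define
$$\phi(x)=\int_0^\infty e^{-t}h(\Phi_{-t}x)\exp(t\Lambda)e\,dt.$$
The coordinates of $\phi(x)$ are nonzero multiples of the derivatives at $1$ of the Laplace transform of $t\mapsto h(\Phi_{-t}x)$. Hence $\phi$ is an embedding. Each curve $\phi(\Phi_tx)$ solves (2.3) with input $h(\Phi_tx)$. Chain transitivity supplies $\varepsilon$-loops for $\phi(K)$, and Lemma 2.7 applies.

(b) Triangulate $K$. Then $Z(K)$ is the union of the closed bridges of the 1-skeleton. By Lemma 2.6, direct all other edges so that the skeleton remains strong. Choose an antisymmetric matrix $(a_{ij})$ with $a_{ji}>0$ for each directed edge $i\to j$, these entries being algebraically independent. Put $a_{ij}=0$ on bridges and nonedges. In barycentric coordinates,
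$$\dot x_i=x_i\sum_ja_{ij}x_j\tag{3.9}$$
defines a flow that preserves every simplex.

For a simplex $\sigma$ other than a bridge, the corresponding submatrix $a_\sigma$ has corank at most one, since its principal Pfaffians of even order do not vanish. Thus the rest set is the union of $Z(K)$ and a finite set, and it embeds in $\mathbb R$.

The 1-skeleton lies in one chain class. We add the other simplices $\sigma$ by induction on dimension. By Stiemke's alternative, there are two cases.

In the first case, $q^{\mathsf T}a_\sigma$ is nonnegative and nonzero for some $q$. Then $\sum q_i\log x_i$ strictly increases along interior orbits. Their limit sets therefore lie in $\partial\sigma$.

In the second case, $a_\sigma p=0$ for some strictly positive $p$. On the positive orthant, (3.9) preserves $\sum x_i$, $\sum p_i\log x_i$ and Lebesgue measure in the coordinates $\log x_i$. Bounding the first quantity above and the second below gives compact invariant sets that exhaust the orthant. By Poincaré recurrence and homogeneity, recurrent points are dense in $\sigma$.

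In either case $\sigma$ lies in the chain class of its boundary. So the flow is chain transitive, and (a) applies. □

In the next two corollaries, a space *occurs* if it is homeomorphic to a cluster set.

**Corollary 3.1** *A compact connected polyhedron, in particular a finite connected graph, occurs if and only if no three bridges of its 1-skeleton share a vertex.*

*Proof* The bridges form a forest. A finite forest embeds in $\mathbb R$ exactly when all its degrees are at most two. Apply Theorems 3.1 and 3.3. □

**Corollary 3.2** (a) *Every Peano curve without cut points occurs in $\mathbb R^3$. This includes the Sierpiński gasket, the Sierpiński carpet and the Menger curve.*

(b) *A Peano continuum with a dense set of cut points, such as a nondegenerate dendrite, occurs if and only if it is an arc.*

(c) *The pseudo-arc does not occur. The product of any metrizable continuum with a circle does.*

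*Proof* In (a) we have $Z(K)=\emptyset$, and in (b) we have $Z(K)=K$. For (c), a nondegenerate cluster set either lies in $\Gamma$ or contains a nonconstant trajectory, by Theorem 3.1 and Lemma 2.3. In both cases it contains an arc. For a product with a circle, apply Theorem 3.3(a) to rotation of the circle factor. □

**Remark 3.1** In Theorem 3.2 one may take $\Lambda=\mathrm{diag}(0,\frac14,\frac12)$ and $e=(1,1,1)$. Both inequalities in (1.1) then express the minimization of a strongly convex quadratic function. Thus one pair of quadratics on $\mathbb R^3$ produces, up to homeomorphism, every Peano curve that (1.2) can produce in any Hilbert space. Dimension three is optimal, because the Menger curve is not planar.

**Remark 3.2** The results relate to earlier work as follows.

(a) If (1.1) has a solution $x^*$, then $u_d\equiv x^*$ for every $d$, and (3.4) gives $x_n\to x^*$. This recovers [1, Theorem 3.1] without assuming that $\{Sx_n\}$ is bounded or that $\|x_{n+1}-x_n\|\to0$. The convergence theorems for the SHVI in [1, 4] do not cover the inconsistent case.

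(b) Step 3 of Theorem 3.1 is a Hilbert space version of the differential inclusion method [6], and Lemma 2.7 follows the concatenation idea of [7].

(c) Proposition 3.1 is in the spirit of Whyburn's open mappings onto intervals and circles [18], and of the inverse limits of directed graphs used by Cheeger and Kleiner [19]. Embedding by the derivatives of one observable goes back to Takens [20].

(d) The integral embedding in Theorem 3.3 is of the type used for Kazantzis–Kravaris/Luenberger observers [21]. The dichotomy for (3.9) is due to Akin and Losert [22].

**Remark 3.3** We do not classify continua that fail to be locally connected, or nonpolyhedral Peano continua of dimension at least two. For these spaces, Theorem 3.1 gives necessary conditions and Theorem 3.3(a) gives a sufficient one.
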